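# Sharp Computational Limits on Sparsity Thresholds for Split Dictionaries

Claude

*Autonomous unpublished manuscript*

*Abstract*—Coherence-based sparsity thresholds for basis pursuit are cheap to evaluate, but they can fall far short of a dictionary's true threshold. We determine how much of this loss is unavoidable in the worst case. Consider real dictionaries of coherence $d$, split into sub-dictionaries of coherence $a\le b$, with $a/d$ and $b/d>0$ fixed. We ask what sparsity level an algorithm can certify for all such dictionaries whose true threshold exceeds a large multiple of $1/d$. The answer is governed by two levels $\kappa_0\le\kappa_1$ that depend only on $d$, $a$, and $b$. The first is reached by the splitting argument of Kuppinger, Durisi, and Bölcskei. Under the Exponential Time Hypothesis (ETH), polynomial time does not suffice for $(1+\epsilon)\kappa_0$. Quasi-polynomial time suffices for $(1-\epsilon)\kappa_1$. Certifying $(1+\epsilon)\kappa_1$ is NP-hard, even when, in dimension $M$, the coherence is $O(M^{-1/2})$ and the true threshold is at least $M^{1-\epsilon}$. For unions of two orthonormal bases with coherence $O(\sqrt{(\log M)/M})$ and a linear true threshold, certifying sparsity $M^\gamma$, $1/2<\gamma<1$, can be done in time $\exp(M^{2\gamma-1+o(1)})$. This exponent is optimal under the randomized ETH.

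## I. INTRODUCTION

Let $\mathbf D$ be a *dictionary*, that is, a matrix whose $N>M$ columns have unit $\ell_2$-norm and span $\mathbb R^M$. In compressed sensing [1], one wants to recover a sparse vector $\mathbf x$ from $\mathbf y=\mathbf D\mathbf x$. The standard method is *basis pursuit* [2]:

(P1)  minimize $\|\mathbf x\|_1$  subject to $\mathbf y=\mathbf D\mathbf x$.

We write $\mathrm{thr}(\mathbf D)$ for the largest $k$ such that every $\mathbf x$ with at most $k$ nonzero entries is the unique solution of (P1), and call it the *true threshold*. Computing it is intractable [3]. One therefore works with *sparsity thresholds*, by which we mean functions $T$ with $T(\mathbf D)\le\mathrm{thr}(\mathbf D)$ for all $\mathbf D$.

The best known of these uses the *coherence* $d$, the largest absolute inner product between distinct columns. It covers all $k<(1+1/d)/2$ [4], [5]. Kuppinger, Durisi, and Bölcskei [6], [7] gained a factor of up to almost two by writing $\mathbf D=[\mathbf A\ \mathbf B]$ and also using the coherences $a\le b$ of $\mathbf A$ and $\mathbf B$. For $N\ge2M$, both thresholds are $O(\sqrt M)$, a limitation known as the square-root bottleneck. The true threshold can be proportional to $M$.

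This raises the question of how much more can be gained from further information about $\mathbf D$. Hardness of exact computation does not answer it. An efficient threshold might still be within a constant factor of the truth. At the least, it might beat the splitting threshold whenever the latter is very pessimistic.

*Contributions:* We answer this question for fixed ratios $a/d$ and $b/d>0$. We identify two levels $\kappa_0\le\kappa_1$, both of order $1/d$, where $\kappa_0$ is what the argument of [6] delivers. Suppose a threshold must reach a given level on every dictionary whose true threshold is at least a large constant times $1/d$. Then:

1. Under the ETH, the level $(1+\epsilon)\kappa_0$ cannot be reached in polynomial time. In this sense, dictionary splitting is optimal among all polynomial-time methods.
2. The level $(1-\epsilon)\kappa_1$ can be reached in quasi-polynomial time, without knowing the split.
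3. Reaching $(1+\epsilon)\kappa_1$ is NP-hard, even if this is required only when the true threshold is at least $M^{1-\epsilon}$.

The third result also shows that $\mathrm{thr}(\mathbf D)$ is NP-hard to approximate within $M^{1-\epsilon}$ in general, and within $M^{1/2-\epsilon}$ when $d=O(M^{-1/2})$. Both exponents are optimal.

Finally, we consider incoherent unions of two orthonormal bases (ONBs) with a linear true threshold. Certifying any power of $M$ between $\sqrt M$ and $M$ is NP-hard under randomized reductions, and we determine its cost under the randomized ETH.

*Notation:* As in [6], $\mathcal D(d,a,b)$ is the set of dictionaries $[\mathbf A\ \mathbf B]$ with coherence parameters $d$, $a$, and $b$, and $\mathrm{kern}(\mathbf D)$ is the null space. The restriction of $\mathbf v$ to an index set $\mathcal S$ is $\mathbf v_{\mathcal S}$, and its *mass* on $\mathcal S$ is $\|\mathbf v_{\mathcal S}\|_1$. We set $[u]^+=\max\{0,u\}$.

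Algorithms receive the Gram matrix $\mathbf G=\mathbf D^T\mathbf D$, assumed rational, and the split. Running times omit a factor polynomial in the input length. The ETH [8] implies that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$. The randomized ETH implies the same for bounded-error randomized algorithms.

All dictionaries are real. Allowing complex signals does not change their true threshold [9], so our lower bounds also apply to the complex setting of [6].

## II. PREVIOUS RESULTS

Let $S_k(\mathbf v)$ be the sum of the $k$ largest magnitudes of entries of $\mathbf v$, and let

$$P_k(\mathbf D)=\max\{S_k(\mathbf v):\ \mathbf v\in\mathrm{kern}(\mathbf D),\ \|\mathbf v\|_1=1\}.$$

Then $\mathrm{thr}(\mathbf D)$ is the largest $k$ with $P_k(\mathbf D)<1/2$ [5]. Coherence enters through the identity

$$\mathbf v=(\mathbf I-\mathbf G)\mathbf v,\qquad \mathbf v\in\mathrm{kern}(\mathbf D),\tag{1}$$

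which gives $\|\mathbf v\|_\infty\le d\|\mathbf v\|_1$.

We recall the argument of [6] in a form that keeps the dependence on $a$ and drops terms of relative order $d$. Let a null vector have masses $p_1$ and $p_2$ on $\mathbf A$ and $\mathbf B$, with $p_1+p_2=1$. By (1), its entries on the two parts are bounded in magnitude by

$$h_1=ap_1+dp_2\quad\text{and}\quad h_2=dp_1+bp_2.\tag{2}$$

Collecting half of its mass thus takes at least

$$\kappa_0=\inf\Big\{\frac{x_1}{h_1}+\frac{x_2}{h_2}:\ p_i>0,\ p_1+p_2=1,\ 0\le x_i\le p_i,\ x_1+x_2=\frac12\Big\}\tag{3}$$

entries, where the case $p_1p_2=0$ follows by continuity. Hence (P1) succeeds for all $k<\kappa_0$. For $a=b<d$, the minimization gives

$$\kappa_0=\frac{2\sqrt{2d(d+b)}-(d+3b)}{2(d^2-b^2)}.$$

This agrees with [6, Th. 2] as $d\to0$ with $b/d$ fixed. For $a=b=0$, it is the two-ONB threshold $(\sqrt2-1/2)/d$ of [10], shown to be tight in [11]. Tightness concerns the worst dictionary in a class, and does not preclude recognizing the good ones.

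We will also need

$$\omega=\max_{p_i\ge0,\ p_1+p_2=1}\big(ap_1^2+2dp_1p_2+bp_2^2\big)=\frac{d^2-ab}{2d-a-b},\tag{4}$$

with $\omega=d$ if $a=b=d$. Note that $d/2\le\omega\le d$. To leading order, $1/\omega$ is the lower bound of [6, Th. 1] on the *spark*, the smallest number of linearly dependent columns.

Computing $P_k(\mathbf D)$ exactly is NP-hard [3]. The convex relaxations in [12], [13] can certify thresholds of order $\sqrt M$. For the restricted isometry property (RIP), certification is NP-hard both exactly [3], [14] and with certain constant gaps [15]. Larger gaps are known under the small-set expansion hypothesis [16] and under planted-clique-type hypotheses [17], [18].

The closest result on running times is that of Ding, Kunisky, Wein, and Bandeira [19]. They certify the RIP of order $k$ for Gaussian matrices in time $\exp(\tilde O(k^2/M))$, and give matching evidence from low-degree polynomials.

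The RIP is sufficient but not necessary for recovery, so these hardness results do not apply directly to $\mathrm{thr}(\mathbf D)$. We are not aware of an earlier NP-hardness result for approximating $\mathrm{thr}(\mathbf D)$ within a polynomial factor.

## III. THREE COMPUTATIONAL REGIMES

Besides $\kappa_0$, our results involve the level

$$\kappa_1=\frac1{b+\omega}.\tag{5}$$

At a maximizer in (4), we have $h_1=h_2=\omega$. It follows that

$$\frac1{2d}\le\kappa_0\le\frac1{2\omega}\le\kappa_1\le\frac2d.$$

If $b=d$, both levels equal $1/(2d)$. If $b<d$, then $\omega>b$, and hence $\kappa_0<\kappa_1$. For $a=b$, we have $\kappa_1=2/(d+3b)$, which gives the following values.

| $b/d$ | $\to0$ | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|---|
| $d\kappa_0$ | 0.914 | 0.753 | 0.643 | 0.5 |
| $d\kappa_1$ | 2 | 1.143 | 0.8 | 0.5 |

In Theorems 1 and 3, $\alpha$ and $\beta$ are fixed rational numbers with $0\le\alpha\le\beta\le1$ and $\beta>0$.

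*Theorem 1:* Assume the ETH, and fix $\epsilon\in(0,1)$ and $C\ge3$. Consider dictionaries in $\mathcal D(d,\alpha d,\beta d)$ with $d=\Theta(M^{-1/2})$ and $N\ge M^2$. No polynomial-time algorithm distinguishes

$$\mathrm{thr}(\mathbf D)<(1+\epsilon)\kappa_0\qquad\text{from}\qquad\mathrm{thr}(\mathbf D)\ge C/d.$$

*Proof:* See Appendix B. ∎

Under the ETH, every polynomial-time sparsity threshold therefore stays below $(1+\epsilon)\kappa_0$ on infinitely many of these dictionaries with true threshold at least $C/d$. Otherwise, evaluating it would separate the two cases.

With slightly more time one can do better. The first ingredient is an approximation algorithm. It uses Maurey's sampling argument [20] in the way that [21], [22] do for Nash equilibria.

*Lemma 1:* Given $\mathbf D$, $k$, and $\eta>0$, one can compute a number in $[P_k(\mathbf D)-\eta,\ P_k(\mathbf D)]$ in time $N^{O(1+(kd/\eta)^2\log N)}$.

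An additive approximation helps only if $P_k(\mathbf D)$ is bounded away from $1/2$. The second ingredient shows that, below $\kappa_1$, a large true threshold forces such a margin.

*Lemma 2:* Let $\mathbf D\in\mathcal D(d,a,b)$, $\epsilon\in(0,1)$, and $\eta=\epsilon^2/1000$. If $\mathrm{thr}(\mathbf D)\ge1/(\eta d)$, then $P_k(\mathbf D)\le1/2-\eta$ for all $k\le(1-\epsilon)\kappa_1$.

*Theorem 2:* For every rational $\epsilon\in(0,1)$, there is a sparsity threshold $T_\epsilon$ computable in time $N^{O(\epsilon^{-4}\log N)}$ without knowledge of a split, with the following property. If $\mathrm{thr}(\mathbf D)\ge1000/(\epsilon^2d)$, then $T_\epsilon(\mathbf D)\ge\lfloor(1-\epsilon)\kappa_1\rfloor$ for every split of $\mathbf D$.

*Proof of Lemmas 1 and 2 and Theorem 2:* See Appendix C. ∎

The level $\kappa_1$ cannot be raised unless NP has quasi-polynomial-time algorithms. This holds under a much stronger promise on the true threshold.

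*Theorem 3:* Fix $\epsilon\in(0,1/2)$ and a rational $\nu\in(0,1/2]$. Consider dictionaries in $\mathcal D(d,\alpha d,\beta d)$ with $d=\Theta(M^{-\nu})$ and $N\ge M^2$. It is NP-hard, under deterministic many-one reductions, to distinguish

$$\mathrm{thr}(\mathbf D)<(1+\epsilon)\kappa_1\qquad\text{from}\qquad\mathrm{thr}(\mathbf D)\ge M^{1-\epsilon}.$$

*Proof:* See Appendix D. ∎

Taking $\nu$ small shows that $\mathrm{thr}(\mathbf D)$ is NP-hard to approximate within $M^{1-\epsilon}$, for every $\epsilon>0$. Taking $\nu=1/2$ gives the factor $M^{1/2-\epsilon}$ for $d=O(M^{-1/2})$. In that case the coherence threshold already achieves the factor $O(\sqrt M)$, because $\mathrm{thr}(\mathbf D)\le M$.

Theorem 3 also limits methods that rely on an exhaustive search. Suppose a polynomial-time threshold is maximized over side information of polynomial length, such as a split into any number of parts or a preconditioner. Unless $\mathrm{NP}=\mathrm{coNP}$, the result is still below $(1+\epsilon)\kappa_1$ on infinitely many dictionaries with true threshold at least $M^{1-\epsilon}$. Otherwise, the side information would be a short proof that the second case holds.

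Theorems 1 and 3 require $b>0$. We next turn to unions of two ONBs, the case most favorable to splitting.

*Theorem 4:* There are absolute constants $c,C>0$ such that the following holds for every rational $\gamma\in(1/2,1)$. Consider dictionaries $\mathbf D=[\mathbf I\ \mathbf U]$, with $\mathbf U$ rational and orthogonal and $d\le C\sqrt{(\log M)/M}$. The problem of distinguishing

$$\mathrm{thr}(\mathbf D)<M^\gamma\qquad\text{from}\qquad\mathrm{thr}(\mathbf D)\ge cM$$

1. can be solved in time $\exp(O(M^{2\gamma-1}\log^3M))$;
2. is NP-hard under randomized reductions;
3. cannot be solved in time $\exp(M^{2\gamma-1-\epsilon})$ for any $\epsilon>0$, assuming the randomized ETH.

Statements 2 and 3 remain true if the two cases are narrowed to $P_{\lfloor M^\gamma\rfloor}(\mathbf D)\ge1/2+c$ and $P_{\lceil cM\rceil}(\mathbf D)\le1/2-c$.

*Proof:* See Appendix E. ∎

Our lower bounds are worst-case statements about (P1). They do not concern the spark or the RIP. Nor do they rule out better thresholds for specially designed dictionaries, such as those of [23]. Whether the transitions at $\kappa_0$ and $\kappa_1$ persist for $b=0$ remains open.

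## APPENDIX A
## TWO CONSTRUCTIONS

*Cloning:* Start from a finite family of vectors with a rational Gram matrix $\boldsymbol\Gamma$. Let $\mathbf m$ be a member with $\|\mathbf m\|_2<1$, and let $L\ge2$. We replace $\mathbf m$ by the $L$ unit vectors

$$\mathbf m+\sqrt{1-\|\mathbf m\|_2^2}\ \mathbf s_j,\qquad j=1,\dots,L.$$

Here, the $\mathbf s_j$ are the unit vertices of a centered regular simplex in a new $(L-1)$-dimensional space, orthogonal to everything else. Inner products with the other members do not change. Two clones have inner product

$$\frac{L\|\mathbf m\|_2^2-1}{L-1}\in\Big[-\frac1{L-1},\ \|\mathbf m\|_2^2\Big].\tag{6}$$

Up to scaling, the only linear relation among the $\mathbf s_j$ is $\sum_j\mathbf s_j=\mathbf 0$. Hence, after cloning any number of members, the null vectors are exactly those that are constant on each group of clones and whose group sums lie in $\mathrm{kern}(\boldsymbol\Gamma)$.

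*Padding:* Fix $\epsilon\in(0,1)$, and let $q$ be a large prime. Following [24], take the normalized indicator vectors of the graphs of the $q^5$ polynomials of degree at most four over $\mathbb F_q$. Their Gram matrix $\mathbf G_1$ is rational, has rank at most $q^2$, and has off-diagonal entries in $[0,4/q]$.

By [25], one can construct in time $q^{O(1)}$ a left-regular bipartite graph with $q^5$ left and at most $q^2$ right vertices, in which left sets of size at most $2\lceil q^{2-\epsilon}\rceil$ expand by $7/8$ of the degree. Every null vector $\mathbf v$ of its adjacency matrix has mass at most $\|\mathbf v\|_1/3$ on any $\lceil q^{2-\epsilon}\rceil$ coordinates [26]. Let $\mathbf G_2$ be the Gram matrix of the normalized columns of this adjacency matrix.

Then $(1-1/q)\mathbf G_1+\mathbf G_2/q$ is the Gram matrix of a dictionary with $q^5$ columns, dimension at most $2q^2$, coherence at most $5/q$, and true threshold at least $q^{2-\epsilon}$.

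Now suppose we have a split dictionary of dimension $\Theta(q^2)$ with coherence parameters at most $d$, $a$, and $b$, where $5/q\le b\le d<1$. We append the dictionary just constructed to $\mathbf B$, in an orthogonal space. In three further orthogonal planes, we append a pair of columns in $\mathbf A$ with inner product $a$, a pair in $\mathbf B$ with inner product $b$, and a mixed pair with inner product $d$.

The result lies in $\mathcal D(d,a,b)$, with $M=\Theta(q^2)$ and $N\ge M^2$. Its null space is a direct sum. Its true threshold is therefore the minimum of the original one and a number that is at least $q^{2-\epsilon}$.

## APPENDIX B
## PROOF OF THEOREM 1

We hide a null vector that nearly attains (3) among superpolynomially many candidates. The starting point is the following result on constraint satisfaction problems (CSPs) with two variables per constraint and with the alphabet as part of the input.

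*Proposition 1 ([27]):* Assume the ETH. There is a $\delta>0$ such that, for every computable $f$, no algorithm running in time $f(n)$ times a polynomial in the input length distinguishes the following two types of instances with $n$ variables: satisfiable ones, and *$\delta$-unsatisfiable* ones, in which every assignment violates at least a fraction $\delta$ of the constraints.

We first translate this into a statement about subspaces. Hadamard encodings of vector-valued assignments appear in [27], [28]. Enforcing consistency through linear equations on marginals goes back to [29], and tensor products of almost Euclidean subspaces of $\ell_1$ are used in [30].

*Lemma 3:* Fix $\zeta>0$. From a CSP instance one can compute, in time $2^{O(n)}$ times a polynomial:

- a symmetric orthogonal $Q^2\times Q^2$ matrix $\mathbf H$ with entries $\pm1/Q$ and positive diagonal;
- a rational subspace $\mathcal F\subseteq\mathbb R^J$;
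- a rational matrix $\mathbf W$ with $\mathbf H\mathbf W\boldsymbol\mu=\mathbf W\boldsymbol\mu$ for all $\boldsymbol\mu\in\mathcal F$.

If the instance is satisfiable, there is a $\boldsymbol\mu\in\mathcal F$ with $\|\boldsymbol\mu\|_1=1$ such that $\mathbf W\boldsymbol\mu$ has $Q$ entries equal to $1/Q$ and all others zero. If it is $\delta$-unsatisfiable, then

$$\|\mathbf W\boldsymbol\mu\|_2\le\zeta\|\boldsymbol\mu\|_1/\sqrt Q\qquad\text{for all }\boldsymbol\mu\in\mathcal F.\tag{7}$$

*Proof:* We first obtain $\zeta^2=1-\delta_1$, where $\delta_1=\delta/7$. Identify the alphabet with a subset of $\mathbb F_2^s$, with $s$ minimal. Set $r=n+s$ and $Q=2^r$. Index $\mathbf H$ by pairs $(u,y)\in\mathbb F_2^r\times\mathbb F_2^r$, with entries $(-1)^{\langle u,y'\rangle+\langle u',y\rangle}/Q$.

A *question* $w$ consists of $u,u'\in\mathbb F_2^r$ and a constraint, say on the variables $i$ and $j$. Its four *queries* are $u$, $u+e_i$, $u+e_j$, and $u'$, where $e_i$ is the $i$th unit vector. An *admissible answer* is a tuple $(y_1,y_2,y_3,y_4)\in(\mathbb F_2^r)^4$ such that the last $s$ coordinates of $y_1+y_2$ and of $y_1+y_3$ are symbols that satisfy the constraint.

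Consider families $(\mu_w)$, where $\mu_w$ is a real function on the admissible answers to $w$. We require that there be functions $\phi_u:\mathbb F_2^r\to\mathbb R$ such that

- the four marginals of each $\mu_w$ are the functions $\phi$ indexed by its four queries, and
- the vector $\boldsymbol\phi=(\phi_u(y))$ satisfies $\mathbf H\boldsymbol\phi=\boldsymbol\phi$.

These conditions are linear. Let $\boldsymbol\mu$ list the values of all $\mu_w$, divided by the number of questions. Let $\mathcal F$ be the resulting subspace, and set $\mathbf W\boldsymbol\mu=\boldsymbol\phi/Q$. With $\mathbb E$ denoting uniform averages,

$$\|\boldsymbol\mu\|_1=\mathbb E\|\mu_w\|_1,\qquad Q\|\mathbf W\boldsymbol\mu\|_2^2=\mathbb E\|\phi_u\|_2^2.$$

Suppose the columns of $Y\in\mathbb F_2^{s\times n}$ form a satisfying assignment. Let $X=\begin{bmatrix}0&Y^T\\Y&0\end{bmatrix}$, and let $\mu_w$ be the unit mass on the answer that responds to each query $u$ with $Xu$. Then $\boldsymbol\phi$ is the indicator of the graph of $X$. Since $X$ is symmetric,

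$$(\mathbf H\boldsymbol\phi)(u,y)=\frac1Q\sum_{u'}(-1)^{\langle u',Xu+y\rangle}=\phi_u(y).$$

This proves the first claim.

Now let the instance be $\delta$-unsatisfiable. Suppose that $\mathbb E\|\mu_w\|_1=1$ and $\mathbb E\|\phi_u\|_2^2>1-\delta_1$. Write $m_u=\|\phi_u\|_1$ and $\pi_u=\|\phi_u\|_\infty$. Taking a marginal does not increase the $\ell_1$-norm, so $\mathbb E\max\{m_u,m_{u'}\}\le1$. In particular $\mathbb E m_u\le1$, and $\boldsymbol\phi=\mathbf H\boldsymbol\phi$ gives $\pi_u\le1$. Hence $1-\delta_1<\mathbb E\pi_um_u\le\mathbb E m_u$. By Jensen's inequality,

$$\mathbb E[m_u-1]^+\le\mathbb E[m_u-m_{u'}]^+=\mathbb E\max\{m_u,m_{u'}\}-\mathbb E m_u\le\delta_1.$$

As $\pi_um_u\le\pi_u+[m_u-1]^+$, we obtain $\mathbb E\pi_u\ge1-2\delta_1$.

Let $g(u)$ be a point at which $|\phi_u|$ attains $\pi_u$. Call $w$ *bad* if answering its queries with $g$ is not admissible. For each $u$, the last $s$ coordinates of $g(u)+g(u+e_i)$, $i=1,\dots,n$, define an assignment, with non-symbols replaced arbitrarily. Each constraint that it violates gives bad questions. Thus at least a fraction $\delta$ of all questions are bad.

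Put $\sigma_w=\pi_u+\pi_{u+e_i}+\pi_{u+e_j}$, so that $\sigma_w\le3$ and $\mathbb E\sigma_w\ge3-6\delta_1$. We always have $\sigma_w\le3\|\mu_w\|_1$. If $w$ is bad, every admissible answer agrees with $g$ on at most two of the first three queries, so $\sigma_w\le2\|\mu_w\|_1$. Therefore,

$$1\ge\frac{\mathbb E\sigma_w}3+\frac{\mathbb E[\sigma_w\mathbf 1_{\{w\text{ bad}\}}]}6\ge1-2\delta_1+\frac{3\delta-6\delta_1}6>1,$$

a contradiction.

To reduce $\zeta$, take a fixed tensor power of $\mathbf H$, $\mathcal F$, and $\mathbf W$. All claims other than (7) are clearly preserved. For (7), suppose that $\|\mathbf W_i\boldsymbol\mu\|_2\le c_i\|\boldsymbol\mu\|_1$ on $\mathcal F_i$, $i=1,2$. Let $\mathbf T$ have columns in $\mathcal F_1$ and rows in $\mathcal F_2$. The columns of $\mathbf T'=\mathbf T\mathbf W_2^T$ lie in $\mathcal F_1$, and Minkowski's inequality gives

$$\|\mathbf W_1\mathbf T'\|_F\le c_1\Big(\sum_j\Big(\sum_i|T'_{ij}|\Big)^2\Big)^{1/2}\le c_1\sum_i\Big(\sum_j|T'_{ij}|^2\Big)^{1/2}\le c_1c_2\sum_{i,j}|T_{ij}|.$$

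The constants in (7) thus multiply. ∎

*Parameters:* Choose a rational $\epsilon_1>0$ with $(1+\epsilon_1)^4\le1+\epsilon$. We work with the reduced parameters $(d',a',b')=(d,a,b)/(1+\epsilon_1)$. For them, (3) equals $\kappa_0'=(1+\epsilon_1)\kappa_0$. Below, $h_1$ and $h_2$ are given by (2) with the reduced parameters.

Choose a feasible point of (3) with rational $p_1,p_2$, and a rational $\rho\in(0,1)$, such that

$$\sum_i\frac{x_i}{h_i}\le(1+\epsilon_1)\kappa_0',\qquad\rho\sum_i\frac{p_i}{h_i}\le\epsilon_1\kappa_0'.$$

By homogeneity, these choices depend only on $\alpha$, $\beta$, and $\epsilon$. Apply Lemma 3 with $\zeta=\rho/(5\sqrt{2C})$.

Let $q$ be a prime of order $(QJ)^2$, which we may assume to be large. Let $K$ be a common denominator of the constants $d'p_i/h_i$. Set

$$\frac1{d'}=KQ\Big\lfloor\frac{\beta q}{5KQ}\Big\rfloor,\qquad L_i=\frac{p_i}{Qh_i}\quad(i=1,2),\qquad L_3=\lfloor q^2/J\rfloor.$$

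Then $d=\Theta(1/q)$ and $b\ge5/q$. The numbers $L_1$ and $L_2$ are integers of order $q/Q$.

*The dictionary:* Define

$$\boldsymbol\Gamma_0=\begin{bmatrix}1/L_1&0\\0&1/L_2\end{bmatrix}\otimes\mathbf I-Q\begin{bmatrix}a'&d'\\d'&b'\end{bmatrix}\otimes\mathbf H.$$

On the eigenspaces of $\mathbf H$ with eigenvalues $+1$ and $-1$, respectively, it acts through

$$Qd'\begin{bmatrix}p_2/p_1&-1\\-1&p_1/p_2\end{bmatrix}\quad\text{and}\quad Qd'\begin{bmatrix}p_2/p_1+2\alpha&1\\1&p_1/p_2+2\beta\end{bmatrix}.$$

Hence $\boldsymbol\Gamma_0$ is positive semidefinite, with null space $\{(p_1\mathbf z,p_2\mathbf z):\mathbf H\mathbf z=\mathbf z\}$.

Append a third block of $J$ zero rows and columns. Let $\mathbf Z$ be a rational matrix that acts only on the second and third blocks, and whose null space there is $\{(p_2\mathbf W\boldsymbol\mu,\rho\boldsymbol\mu):\boldsymbol\mu\in\mathcal F\}$. Scale it so that the entries of $\mathbf Z^T\mathbf Z$ have magnitude at most $\epsilon_1b'/4$. The matrix $\boldsymbol\Gamma=(\boldsymbol\Gamma_0\oplus\mathbf 0)+\mathbf Z^T\mathbf Z$ is positive semidefinite, and

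$$\mathrm{kern}(\boldsymbol\Gamma)=\{(p_1\mathbf W\boldsymbol\mu,\ p_2\mathbf W\boldsymbol\mu,\ \rho\boldsymbol\mu):\boldsymbol\mu\in\mathcal F\}.$$

Take vectors with Gram matrix $\boldsymbol\Gamma$, and clone those of block $i$ exactly $L_i$ times. The first block forms $\mathbf A$, and the other two form $\mathbf B$. The dimension is $\Theta(q^2)$.

Before $\mathbf Z^T\mathbf Z$ is added, (6) gives the inner products $-a'L_1/(L_1-1)$, $-b'L_2/(L_2-1)$, and $-1/(L_3-1)$ between clones. Adding $\mathbf Z^T\mathbf Z$ changes only inner products within $\mathbf B$, each by at most $\epsilon_1b'/2$. For large $q$, the coherence parameters are therefore at most $d$, $a$, and $b$.

*The satisfiable case:* Lemma 3 yields a null vector of mass $1+\rho$ that has $p_i/h_i$ entries equal to $h_i$ in block $i=1,2$. Select $\lceil(x_i+\rho(p_i-x_i))/h_i\rceil$ of these entries in block $i$. Together they have mass at least $(1+\rho)/2$. Their number is at most $(1+2\epsilon_1)\kappa_0'+2\le(1+\epsilon)\kappa_0$. The true threshold is smaller than this number.

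*The $\delta$-unsatisfiable case:* Let $\mathbf v$ be the null vector belonging to $\boldsymbol\mu\ne\mathbf 0$. Its mass is at least $\rho\|\boldsymbol\mu\|_1$. By (7), its squared $\ell_2$-norm on the first two blocks is

$$\sum_{i=1}^2\frac{p_i^2}{L_i}\|\mathbf W\boldsymbol\mu\|_2^2=Q(p_1h_1+p_2h_2)\|\mathbf W\boldsymbol\mu\|_2^2\le d\zeta^2\|\boldsymbol\mu\|_1^2.$$

Its entries in the third block have magnitude at most $\rho\|\boldsymbol\mu\|_1/L_3$. For $k=\lceil C/d\rceil$, we have $k=o(L_3)$, and hence

$$S_k(\mathbf v)\le\big(\sqrt{2C}\,\zeta+k\rho/L_3\big)\|\boldsymbol\mu\|_1\le\tfrac25\|\mathbf v\|_1.$$

The true threshold is thus at least $C/d$.

Padding preserves both conclusions. The reduction takes time $2^{O(n)}$ times a polynomial, so a polynomial-time distinguisher would contradict Proposition 1.

## APPENDIX C
## PROOF OF LEMMAS 1 AND 2 AND THEOREM 2

*Lemma 1:* Let $m=\lceil8(kd/\eta)^2\log(2N)\rceil$. Enumerate all averages $\mathbf z$ of $m$ signed standard unit vectors; there are at most $(2N)^m$. For each of them, form $\mathbf w=(\mathbf I-\mathbf G)\mathbf z$. Let $\boldsymbol\sigma$ contain the signs of the $k$ entries of $\mathbf w$ of largest magnitude, and zeros elsewhere. Solve the linear program

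$$\max\{\boldsymbol\sigma^T\mathbf v:\ \mathbf G\mathbf v=\mathbf 0,\ \|\mathbf v\|_1\le1\}.$$

Output the largest value found, which is at most $P_k(\mathbf D)$.

Let $\mathbf v$ attain $P_k(\mathbf D)$. Draw $m$ unit vectors independently, choosing the $i$th with probability $|v_i|$ and giving it the sign of $v_i$. By (1), the resulting $\mathbf w$ has mean $\mathbf v$. Each of its entries is an average of $m$ independent variables in $[-d,d]$. The sub-Gaussian maximal inequality gives

$$\mathbb E\|\mathbf w-\mathbf v\|_\infty\le d\sqrt{2\log(2N)/m}\le\eta/(2k).$$

Some enumerated $\mathbf w$ meets this bound. For it, $\boldsymbol\sigma^T\mathbf v\ge S_k(\mathbf w)-\eta/2\ge S_k(\mathbf v)-\eta$.

*Lemma 2:* Let $K=\mathrm{thr}(\mathbf D)$, and note that $k\le2/d<K$. Suppose a null vector with $\|\mathbf v\|_1=1$ has mass greater than $1/2-\eta$ on the set $\mathcal S$ of its $k$ largest entries.

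Since $P_K(\mathbf D)<1/2$, the next $K-k$ entries have mass less than $\eta$. Each has magnitude at most $d$, by (1). All remaining entries have magnitude at most $1/K\le\eta d$. Hence $\|\mathbf v_{\mathcal S^c}\|_2^2\le2\eta d$.

For every $\mathbf z$, we have $\|\mathbf B\mathbf z\|_2\le\|\mathbf z\|_2+\sqrt b\,\|\mathbf z\|_1$. The same holds for $\mathbf A$, because $a\le b$. Therefore,

$$\|\mathbf D\mathbf v_{\mathcal S^c}\|_2\le(1/2+\eta)\sqrt b+2\sqrt{\eta d}.\tag{8}$$

On the other hand, (4) and $1/k\ge(1+\epsilon)(b+\omega)$ yield

$$\|\mathbf D\mathbf v_{\mathcal S}\|_2^2\ge(1/k-\omega)\|\mathbf v_{\mathcal S}\|_1^2\ge(b+\epsilon d/2)(1/2-\eta)^2.\tag{9}$$

As $\mathbf D\mathbf v_{\mathcal S}=-\mathbf D\mathbf v_{\mathcal S^c}$, combining (8) and (9) gives

$$\tfrac12\big(\sqrt{b+\epsilon d/2}-\sqrt b\big)\le\eta\big(\sqrt{b+\epsilon d/2}+\sqrt b\big)+2\sqrt{\eta d}.$$

Since $b\le d$, the left-hand side is at least $\epsilon\sqrt d/9$. The right-hand side is at most $(2.3\eta+2\sqrt\eta)\sqrt d<0.07\epsilon\sqrt d$, a contradiction.

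*Theorem 2:* Let $\eta=\epsilon^2/1000$. Run the algorithm of Lemma 1 with accuracy $\eta/2$ for each $k\le\min\{N,2/d\}$. Let $T_\epsilon(\mathbf D)$ be the largest $k$ for which the output is less than $1/2-\eta/2$, or zero if there is none. For such a $k$ we have $P_k(\mathbf D)<1/2$, so $T_\epsilon$ is a sparsity threshold. Lemma 2 gives the claimed lower bound.

## APPENDIX D
## PROOF OF THEOREM 3

Above $\kappa_1$, the bounds (8) and (9) become compatible. A null vector can then have almost half of its mass on a small *core*, with the rest spread thinly over a large *tail*. We make it NP-hard to decide whether the core can reach one half.

We reduce from the following NP-complete problem [31]: given a simple graph with $n$ vertices and $m$ edges, and an integer $1\le c\le m$, decide whether some cut contains at least $c$ edges. We may assume that $n$ is large. Let $\mathbf W$ be the signed $m\times n$ incidence matrix. By convexity, the maximum of $\|\mathbf W\boldsymbol\xi\|_1$ over $[-1,1]^n$ is twice the size of a maximum cut.

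Choose a prime $q$ of order $n^{\lceil4/\epsilon+2/\nu\rceil}$, and set $d=5/(\beta\lceil q^{2\nu}\rceil)$. Then $b\ge5/q$. Fix a rational $0<\epsilon_1\le\min\{\epsilon,\beta\}/2$, and let $\kappa'=(1+\epsilon_1)\kappa_1$.

*The core:* Let $p_1=(d-b)/(2d-a-b)$, with $p_1=0$ if $a=b=d$, and let $p_2=1-p_1$. Then $h_1=h_2=\omega$ in (2). Take $\lfloor p_1\kappa'\rfloor$ columns in $\mathbf A$ and $\lfloor p_2\kappa'\rfloor$ columns in $\mathbf B$. Prescribe the inner products $-a$ within $\mathbf A$, $-b$ within $\mathbf B$, and $-d$ across. We call these the *main columns*.

In each row of the prescribed Gram matrix, the off-diagonal magnitudes sum to a number in $[\kappa'\omega-3d,\kappa'\omega]$. Since $\epsilon_1\omega<b$, we have $\kappa'\omega<1$. By Geršgorin's theorem, the main columns exist and are linearly independent.

Let $\mathbf h$ be their average. For every main column $\mathbf d_i$ and small $d$,

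$$0<\mathbf h^T\mathbf d_i\le\frac{1-\kappa'\omega+3d}{\kappa'-2}=b-\frac{\epsilon_1(b+\omega)}{1+\epsilon_1}+O(d^2)\le b-\frac{\epsilon_1d}4.\tag{10}$$

Averaging over $i$ gives the same upper bound for $\|\mathbf h\|_2^2$.

For each edge $e$, add $L_1=\lfloor\epsilon_1\kappa_1/m\rfloor\ge\epsilon_1/(4md)$ *edge columns* to $\mathbf B$, and let $\mathbf f_e$ be their average. All edge columns are orthonormal and orthogonal to the main columns. The core consists of the main columns and the edge columns. Its size is at most $(1+\epsilon)\kappa_1$.

*The tail:* Let $\mathbf r_1,\dots,\mathbf r_n$ be the unit vertices of a centered regular simplex in a new orthogonal space. Set

$$\theta=\frac{\beta\epsilon_1}{10m},\qquad\tau=\frac{\theta(2c-1)}n\in(0,1).$$

For each vertex $u$, define

$$\mathbf t_u^\pm=-(1-\tau)\mathbf h\mp\theta\sum_eW_{eu}\mathbf f_e+d\,\mathbf r_u.$$

By (10),

$$\|\mathbf t_u^\pm\|_2^2\le b-\frac{\epsilon_1d}4+\frac{\theta^2m}{L_1}+d^2\le b-\frac{\epsilon_1d}4+\frac{\epsilon_1d}{25}+d^2\le b.$$

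The inner products among these vectors are therefore at most $b$ in magnitude. So are their inner products with the main columns, by (10). So are those with the edge columns, since $\theta/L_1\le b$.

Clone each $\mathbf t_u^\pm$ exactly $L_2=\lfloor q^2/n\rfloor$ times, and put the clones into $\mathbf B$. By (6), the coherence parameters are at most $d$, $a$, and $b$. The Gram matrix is rational, and the dimension is $\Theta(q^2)$.

*The null space:* For a null vector, let $\mu_u^\pm$ be the sum of its entries on the clones of $\mathbf t_u^\pm$. The components along the $\mathbf r_u$ force $\mu_u^++\mu_u^-$ to have the same value $z$ for all $u$. Put $\xi_u=\mu_u^+-\mu_u^-$.

The core columns are linearly independent. Hence the entries on the main columns are equal and sum to $(1-\tau)nz$. The entries on the columns of edge $e$ are equal and sum to $\theta(\mathbf W\boldsymbol\xi)_e$. Conversely, every pair $(z,\boldsymbol\xi)$ gives a null vector. Its masses on the core and the tail are

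$$m_{\rm core}=(1-\tau)n|z|+\theta\|\mathbf W\boldsymbol\xi\|_1,\qquad m_{\rm tail}=\sum_u\max\{|z|,|\xi_u|\}.$$

*The case of a cut with at least $c$ edges:* Take $z=1$, and let $\boldsymbol\xi\in\{\pm1\}^n$ describe the cut. Then $m_{\rm core}-m_{\rm tail}\ge2\theta c-\tau n=\theta>0$. The true threshold is smaller than the size of the core.

*The case of no such cut:* Let $X=\sum_u[|\xi_u|-|z|]^+$, so that $m_{\rm tail}=n|z|+X$. Clipping $\boldsymbol\xi$ to $[-|z|,|z|]^n$ shows that $\|\mathbf W\boldsymbol\xi\|_1\le2(c-1)|z|+mX$. Consequently,

$$m_{\rm tail}-m_{\rm core}\ge\theta|z|+(1-\theta m)X\ge\frac\theta n\,m_{\rm tail}.$$

Each tail entry has magnitude at most $m_{\rm tail}/L_2$. Every nonzero null vector thus satisfies

$$\|\mathbf v\|_1-2S_k(\mathbf v)\ge\Big(\frac\theta n-\frac{2k}{L_2}\Big)m_{\rm tail}>0\qquad\text{for }k<\frac{\theta L_2}{2n}.$$

The true threshold is therefore $\Omega(q^2/n^4)=\Omega(q^{2-\epsilon})$.

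After padding, we have $M=\Theta(q^2)$, $d=\Theta(M^{-\nu})$, and $N\ge M^2$. The true threshold is less than $(1+\epsilon)\kappa_1$ in the first case, and at least $M^{1-\epsilon}$ in the second.

## APPENDIX E
## PROOF OF THEOREM 4

*The upper bound:* Let $k=\lceil M^\gamma\rceil$ and $K=\lceil cM\rceil$. In the first case, $P_k(\mathbf D)\ge1/2$. In the second, every null vector with $\|\mathbf v\|_1=1$ satisfies

$$\frac12>S_K(\mathbf v)\ge S_k(\mathbf v)+\frac{K-k}N\big(1-S_k(\mathbf v)\big).$$

As $N=2M$, this gives $P_k(\mathbf D)\le1/2-c/5$ for large $M$. Lemma 1 with $\eta=c/6$ proves the first statement.

*A hard subspace problem:* We use the following consequence of Dinur's theorem [32], proved in [33]. A 3SAT formula with $m$ clauses can be mapped in polynomial time to a system of constraints of the form "exactly two of these four literals are true." The system has $n\le m(\log m)^{O(1)}$ variables, each of which occurs a bounded number of times. Satisfiability is preserved. If the formula is unsatisfiable, every assignment violates a constant fraction of the constraints.

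We may assume that $n$ is large and that every variable occurs. In $\pm1$ variables, the system reads $\mathbf Z\mathbf x=\mathbf 0$, where $\mathbf Z$ is an integer matrix of bounded spectral norm. Let $\mathcal F=\mathrm{kern}(\mathbf Z)\subseteq\mathbb R^n$. In the satisfiable case, $\mathcal F$ contains a sign vector.

In the unsatisfiable case, take $\mathbf x\in\mathcal F$ with $\|\mathbf x\|_2^2=n$, and let $\mathbf s\in\{\pm1\}^n$ contain its signs. Then

$$\Omega(n)\le\|\mathbf Z(\mathbf s-\mathbf x)\|_2^2\le O(1)\,(2n-2\|\mathbf x\|_1).$$

Hence there is an absolute $\delta\in(0,1/10)$ such that

$$\|\mathbf x\|_1\le(1-4\delta)\sqrt n\,\|\mathbf x\|_2\qquad\text{for all }\mathbf x\in\mathcal F.\tag{11}$$

*The planted null vectors:* By [34], there is an integer $C_1\ge2$ such that, for $\ell=C_1n$, a uniformly random isometry $\mathbf O:\mathbb R^n\to\mathbb R^\ell$ satisfies

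$$1-\delta\le\frac{\|\mathbf O\mathbf x\|_1}{\sqrt{2\ell/\pi}\,\|\mathbf x\|_2}\le1+\delta\qquad\text{for all }\mathbf x\ne\mathbf 0\tag{12}$$

with probability $1-o(1)$. Set

$$M=\Big\lceil\big(4(1+C_1)^2n\big)^{1/(2\gamma-1)}\Big\rceil,\qquad L_1=\big\lceil\sqrt{M/n}\,\big\rceil,\qquad L_2=\lfloor c_1M/\ell\rfloor,$$

where $c_1>0$ is a small absolute constant, fixed below. Note that $n=o(M)$ and $L_1=o(L_2)$. Let

$$\Lambda=\sqrt{nL_1},\qquad\Delta=\frac{(1-2\delta)\Lambda}{\sqrt{2\ell/\pi}}\le\sqrt{L_1}.$$

Choose $\lambda\in(0,\sqrt{L_1})$ with $\lambda^2/L_1+(\lambda+\Delta)^2/L_2=1$.

We define two isometries, each with disjointly supported columns. Every column of $\mathbf R\in\mathbb R^{M\times n}$ has $L_1$ core entries equal to $1/\sqrt{L_1}$. Every column of $\mathbf V\in\mathbb R^{M\times\ell}$ has $L_1$ core entries equal to $\lambda/L_1$, and $L_2$ tail entries equal to $(\lambda+\Delta)/L_2$.

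For $\mathbf x\in\mathcal F$, put $\mathbf g=(\mathbf R\mathbf x,\mathbf V\mathbf O\mathbf x)$. The core has $(n+\ell)L_1\le M^\gamma$ coordinates. Core and tail together form a set $\mathcal T$ of at most $2c_1M$ coordinates. If $\|\mathbf x\|_2=1$, then $\|\mathbf g\|_1\le(1+3\sqrt{C_1})\Lambda$, and

$$m_{\rm core}-m_{\rm tail}=\sqrt{L_1}\,\|\mathbf x\|_1-\Delta\|\mathbf O\mathbf x\|_1.\tag{13}$$

In the satisfiable case, (12) shows that (13) is at least $\delta\Lambda$ for a normalized sign vector in $\mathcal F$.

In the unsatisfiable case, (11) and (12) show that (13) is at most $-\delta\Lambda$ for all unit $\mathbf x\in\mathcal F$. The tail has $\ell_2$-norm at most $2\sqrt{L_1/L_2}$. Any set of at most $\delta^2nL_2/64=\Theta(M)$ coordinates therefore carries tail mass at most $\delta\Lambda/4$. Thus, for an absolute $0<c_2\le c_1$,

$$\|\mathbf g\|_1-2\|\mathbf g_{\mathcal S}\|_1\ge c_2\|\mathbf g\|_1\qquad\text{whenever }|\mathcal S|\le c_2M.\tag{14}$$

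*The orthogonal matrix:* Let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathcal F$, and set

$$\mathbf U=\mathbf V\mathbf O\boldsymbol\Pi\mathbf R^T+\mathbf U'.$$

Here, $\mathbf U'$ vanishes on $\mathbf R\mathcal F$ and is a uniformly random isometry from $(\mathbf R\mathcal F)^\perp$ onto $(\mathbf V\mathbf O\mathcal F)^\perp$. Then $\mathbf U$ is orthogonal. For fixed unit vectors $\mathbf u$ and $\mathbf w$, the spherical cap bound gives

$$\Pr\{|\mathbf w^T\mathbf U'\mathbf u|>t\}\le2e^{-(M-n)t^2/2}.\tag{15}$$

With probability $1-o(1)$, all entries of $\mathbf U'$ are thus $O(\sqrt{(\log M)/M})$. In the same way, all entries of $\mathbf O\boldsymbol\Pi$ are $O(\sqrt{(\log M)/n})$. Each row of $\mathbf R$ and of $\mathbf V$ has at most one nonzero entry, of size at most $1/\sqrt{L_1}$. Since $L_1\sqrt n\ge\sqrt M$, the coherence of $[\mathbf I\ \mathbf U]$ is $O(\sqrt{(\log M)/M})$.

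Next, let $s=\lfloor c_0M\rfloor$. The $s$-sparse unit vectors are covered, support by support, by $1/4$-nets with at most $(9eM/s)^s$ points in total. For a small absolute $c_0$, a union bound in (15) with $t=1/4$ shows that, with probability $1-o(1)$, we have $|\mathbf w^T\mathbf U'\mathbf u|\le1/2$ for all $s$-sparse unit vectors $\mathbf u$ and $\mathbf w$.

Take any unit vector $\mathbf u\perp\mathbf R\mathcal F$, and let $\mathbf w=\mathbf U\mathbf u$ and $\mathbf v'=(\mathbf u,\mathbf w)$. Keeping only the $s$ largest entries of $\mathbf u$ causes an $\ell_2$-error of at most $\|\mathbf u\|_1/\sqrt s$, and likewise for $\mathbf w$. Hence

$$1=\mathbf w^T\mathbf U'\mathbf u\le1/2+\|\mathbf v'\|_1/\sqrt s.$$

As $\|\mathbf v'\|_2=\sqrt2$, any set of at most $s/128$ coordinates carries at most a quarter of the mass of $\mathbf v'$. We now fix $c_1=c_0/400$, so that $|\mathcal S\cup\mathcal T|\le s/128$ for the sets in (14).

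Up to signs and the order of the two blocks, the null vectors of $[\mathbf I\ \mathbf U]$ are the sums $\mathbf v=\mathbf g+\mathbf v'$, with both terms arbitrarily scaled. In the satisfiable case, (13) gives $P_{\lfloor M^\gamma\rfloor}\ge1/2+\Omega(1)$. In the unsatisfiable case, for $|\mathcal S|\le c_2M$,

$$\begin{aligned}\|\mathbf v\|_1-2\|\mathbf v_{\mathcal S}\|_1&\ge\big(\|\mathbf g\|_1-2\|\mathbf g_{\mathcal S}\|_1\big)+\big(\|\mathbf v'\|_1-2\|\mathbf v'_{\mathcal S\cup\mathcal T}\|_1\big)\\&\ge c_2\|\mathbf g\|_1+\tfrac12\|\mathbf v'\|_1\ \ge\ c_2\|\mathbf v\|_1.\end{aligned}$$

Thus $P_{\lfloor c_2M\rfloor}\le1/2-c_2/2$.

*Finite precision:* The maps $\mathbf O$ and $\mathbf U'$ can be generated as polar factors of Gaussian matrices between the relevant subspaces. These matrices have polynomially bounded condition numbers with probability $1-o(1)$. Hence $\mathbf U$ can be sampled to any inverse-polynomial accuracy in polynomial time.

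Householder QR factorization is backward stable [35]. It expresses $\mathbf U$, to such an accuracy, as a product of at most $M$ reflections and a diagonal sign matrix. Rounding the normal vectors of the reflections gives an exactly orthogonal rational matrix within spectral distance $1/M$ of $\mathbf U$. This changes the coherence by at most $1/M$, and each $P_k$ by $O(M^{-1/2})$.

We have obtained a randomized polynomial-time reduction from 3SAT to the narrowed problem, for a small absolute $c$. This proves the second statement. Since $M^{2\gamma-1}=O(n)$, an algorithm with running time $\exp(M^{2\gamma-1-\epsilon})$ would decide 3SAT in randomized time $2^{o(m)}$. This proves the third.

## REFERENCES

[1] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, 2006.

[2] S. S. Chen, D. L. Donoho, and M. A. Saunders, "Atomic decomposition by basis pursuit," *SIAM J. Sci. Comput.*, 1998.

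[3] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Trans. Inf. Theory*, 2014.

[4] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization," *Proc. Natl. Acad. Sci. USA*, 2003.

[5] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Trans. Inf. Theory*, 2003.

[6] P. Kuppinger, G. Durisi, and H. Bölcskei, "Improved sparsity thresholds through dictionary splitting," in *Proc. IEEE ITW*, 2009.

[7] P. Kuppinger, G. Durisi, and H. Bölcskei, "Uncertainty relations and sparse signal recovery for pairs of general signal sets," *IEEE Trans. Inf. Theory*, 2012.

[8] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

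[9] S. Foucart and R. Gribonval, "Real versus complex null space properties for sparse vector recovery," *C. R. Math.*, 2010.

[10] M. Elad and A. M. Bruckstein, "A generalized uncertainty principle and sparse representation in pairs of bases," *IEEE Trans. Inf. Theory*, 2002.

[11] A. Feuer and A. Nemirovski, "On sparse representation in pairs of bases," *IEEE Trans. Inf. Theory*, 2003.

[12] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," *Math. Program.*, 2011.

[13] A. d'Aspremont and L. El Ghaoui, "Testing the nullspace property using semidefinite programming," *Math. Program.*, 2011.

[14] A. S. Bandeira, E. Dobriban, D. G. Mixon, and W. F. Sawin, "Certifying the restricted isometry property is hard," *IEEE Trans. Inf. Theory*, 2013.

[15] J. Weed, "Approximately certifying the restricted isometry property is hard," *IEEE Trans. Inf. Theory*, 2018.

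[16] A. Natarajan and Y. Wu, "Computational complexity of certifying restricted isometry property," in *Proc. APPROX/RANDOM*, 2014.

[17] P. Koiran and A. Zouzias, "Hidden cliques and the certification of the restricted isometry property," *IEEE Trans. Inf. Theory*, 2014.

[18] T. Wang, Q. Berthet, and Y. Plan, "Average-case hardness of RIP certification," in *Proc. NIPS*, 2016.

[19] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "The average-case time complexity of certifying the restricted isometry property," *IEEE Trans. Inf. Theory*, 2021.

[20] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[21] R. J. Lipton, E. Markakis, and A. Mehta, "Playing large games using simple strategies," in *Proc. ACM EC*, 2003.

[22] S. Barman, "Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carathéodory's theorem," in *Proc. ACM STOC*, 2015.

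[23] C. Kümmerle and D. G. Mixon, "Explicit restricted isometries with $k=m^{2/3-o(1)}$," arXiv:2611.14475, 2026.

[24] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, 2007.

[25] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, 2009.

[26] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," in *Proc. Allerton Conf.*, 2008.

[27] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu, "Parameterized inapproximability hypothesis under exponential time hypothesis," in *Proc. ACM STOC*, 2024.

[28] B. Lin, "Constant approximating $k$-clique is W[1]-hard," in *Proc. ACM STOC*, 2021.

[29] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.

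[30] P. Indyk and S. Szarek, "Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: A simple approach to randomness reduction," in *Proc. APPROX/RANDOM*, 2010.

[31] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theor. Comput. Sci.*, 1976.

[32] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, 2007.

[33] S. Aaronson, S. Beigi, A. Drucker, B. Fefferman, and P. Shor, "The power of unentanglement," *Theory Comput.*, 2009.

[34] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, 1977.

[35] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed. SIAM, 2002.
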